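# A Nearly Minimax Augmented Lagrangian Method for Online Stochastic Optimization with Noisy Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online stochastic optimization in which the distributions of the objective and the constraints change arbitrarily, provided that the optimal solutions drift by at most $\Delta\in[1,T]$ over $T$ rounds. Stochastic gradient methods and model-based augmented Lagrangian methods have the same known dynamic regret bound, $O(\sqrt{T\Delta})$. We determine how far it can be improved for convex Lipschitz problems in dimension $d\ge2$, with a fixed number of constraints, a common Slater point with a small fixed margin, and known bounds on drift and noise. Let $\sigma$ and $\tau$ measure the noise, at the optimum, in the Lagrangian gradient and in the constraint values, and let $\Gamma=\sqrt d\,\Delta$. When whole sample functions are observed, the minimax value of the larger of regret and violation is $\min\{\sqrt{T\Delta},\ \Gamma+\sigma\sqrt{T\Delta}+\sqrt{\tau T\Gamma}\}$. All rates hold up to a factor $O(\log T)$. If the only noise is bounded noise in the right-hand sides, and $d$ and $\tau>0$ are fixed, the rate is $\sqrt T+T^{1/3}\Delta^{2/3}$ for one constraint but $\sqrt{T\Delta}$ for two. The faster rate needs no strong convexity, and it extends to several affine constraints whose optimal slacks drift by at most $\Delta$. If only linearized models are observed and $d\ge16\log(8T)$, the term $\sigma\sqrt{T\Delta}$ becomes $\sqrt{\sigma T\Gamma}$, which can raise the rate from polylogarithmic to $T^{1/4}$.

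**Keywords:** online stochastic optimization; time-varying distribution; augmented Lagrangian method; dynamic regret; minimax rate

## 1. Introduction

An online decision maker chooses $x_t\in X\subset\mathbb R^d$ before seeing the cost of round $t$, and is judged by its regret [1]. When the constraints are also revealed late, their accumulated violation is a second criterion. For identically distributed constraints and a fixed comparator, both can be kept near $\sqrt T$ [2,3]. Cao et al. [4] allowed the distributions to vary, so that the problem of round $t$ is

$$\min_{x\in X}\ F_t(x):=E_t f_t(x)\qquad\text{s.t.}\quad G_t(x):=E_t g_t(x)\le0. \tag{1}$$

Only one sample $(f_t,g_t)$ is seen in each round. Given optimal solutions $x_t^*$ of (1), performance is measured by

$$\mathrm{Regret}(T):=E\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big),\qquad \mathrm{Violation}_i(T):=E\sum_{t=1}^T G_{t,i}(x_t). \tag{2}$$

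The method of [4] uses projected stochastic gradients. Wang, Xue, Zhai and Li [5] instead adapt the model-based augmented Lagrangian method of Liu et al. [6], which is motivated by the robustness of model-based stochastic optimization [7]. They report regret $O(\sqrt{T\Delta})$ and violation $O(\sqrt T)$, where $\Delta$ bounds the drift of $x_t^*$. Their method outperforms the gradient method in experiments, but its regret bound has the same order. This leaves open whether better models, or an augmenting term, can improve the rate at all.

The order $\sqrt{T\Delta}$ is standard under gradient noise [8], and it also appears in dimension-free bounds for noiseless adversarial constraints [9]. The variance-dependent bounds of [10] require smooth losses with slowly changing gradients. The order $T^{1/3}\Delta^{2/3}$ is known for curved losses [12,13]. For noisy constraint values, Aggarwal [11] proves lower bounds on the violation counted without cancellation. To our knowledge, the minimax dependence of (2) on the constraint noise and on the model has not been determined.

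Our primal update is a regularized, Gaussian version of Sellke's functional Steiner point of a work function [14]; see also [15]. Those results already give regret nearly linear in $\sqrt d\,\Delta$ when there is no noise and whole functions are observed. Gaussian smoothing in online learning is studied in [16]. For a fixed comparator, related dimension-optimal cutting-plane and small-loss bounds appear in [17,18]. We combine this update with sharp and quadratic augmenting terms [19], and with the exchange of objective and constraint used in level-set methods [20].

The main contributions are as follows. They hold under Assumptions 1–4 below, with $\Gamma=\sqrt d\,\Delta$. Rates are capped at $\sqrt{T\Delta}$ and are tight up to $O(\log T)$ for $d\ge2$ and a small fixed Slater margin.

1. We determine the cost of constraint noise. A standard deviation $\tau$ in the constraint values costs $\sqrt{\tau T\Gamma}$, whereas gradient noise $\sigma$ costs only $\sigma\sqrt{T\Delta}$ when whole sample functions are observed.
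2. We improve the exponent at a constant noise level. For bounded noise in the right-hand sides, the cost drops to $\tau\sqrt T+(\tau T)^{1/3}\Gamma^{2/3}$ in two cases: affine constraints with slowly drifting optimal slacks, and a single convex constraint with an exactly observed objective. Two affine constraints with unrestricted slacks already destroy this improvement.
3. We separate the linearized model from the plain model, in which whole sample functions are observed. For $d\ge16\log(8T)$, linearization raises the cost of gradient noise at the optimum to $\sqrt{\sigma T\Gamma}$. This lower bound uses distributions that are updated after the decision is submitted, as in the protocol of [5].

## 2. WSALM for Online Stochastic Optimization

We first specify the problem and then describe the work-function stochastic augmented Lagrangian method (WSALM). Vector norms are Euclidean, $[\cdot]_+$ acts coordinatewise, and $T\ge2$.

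### 2.1. The Online Stochastic Optimization Problem

In round $t$ the learner submits $x_t$. The environment, which may use the past and private randomness, then fixes a distribution $P_t$ and an optimal solution $x_t^*$ of (1). Optimal solutions need not be unique. Finally $(f_t,g_t)\sim P_t$ is drawn, where $g_t$ has $m$ components. We write $E_t$ for expectation conditional on everything that precedes this draw. There are two kinds of feedback.

- **Plain model:** the learner sees the functions $f_t$ and $g_t$.
- **Linearized model:** it sees their values, and one subgradient of each component, at $x_t$.

**Assumption 1.** $X$ is compact and convex, contains $0$, and has diameter at most $1$. The functions $f_t$ and $g_{t,i}$ are convex on $\mathbb R^d$. At every point of $X$, we have $\|g_t\|\le1$, the subgradients of $f_t$ have norm at most $1$, and every matrix of subgradients of $g_{t,1},\dots,g_{t,m}$ has spectral norm at most $1$.

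**Assumption 2 (Slater's condition).** There are $x^s\in X$ and $\varepsilon_0\in(0,1]$ with $G_{t,i}(x^s)\le-\varepsilon_0$ for all $t$ and $i$.

Hence (1) has an optimal multiplier $\lambda_t^*$. Evaluating the Lagrangian at $x^s$ gives $\|\lambda_t^*\|\le1/\varepsilon_0$. Below, $C$ denotes constants that depend only on $\varepsilon_0$. The two assumptions imply $m\le\varepsilon_0^{-2}$, so $m$ is treated as fixed.

**Assumption 3.** $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le\Delta$, where $1\le\Delta\le T$.

**Assumption 4 (noise at the optimum).** Let $\sigma,\tau\in[0,1]$. The vector $\zeta_t:=g_t(x_t^*)-G_t(x_t^*)$ satisfies $E_t\|\zeta_t\|^2\le\tau^2$. There is a random vector $\xi_t$ with $E_t\xi_t=0$, $E_t\|\xi_t\|^2\le\sigma^2$ and $\|\xi_t\|\le4/\varepsilon_0$, such that $x_t^*$ minimizes $f_t+\langle\lambda_t^*,g_t\rangle-\langle\xi_t,\cdot\rangle$ over $X$.

For differentiable samples one can take $\xi_t$ to be the centered gradient of the sample Lagrangian at $x_t^*$. The learner knows $X,T,\varepsilon_0,\Delta,\sigma,\tau$ and which of the following classes applies.

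- **Class I (general noise).** Assumptions 1–4 hold.
- **Class II (affine constraints).** Assumptions 1–4 hold, $G_t$ is affine, and $g_t(x)=G_t(x)+\zeta_t$ with $\|\zeta_t\|\le\tau$. The optimal slacks satisfy $\sum_{t\ge2}\|G_t(x_t^*)-G_{t-1}(x_{t-1}^*)\|\le\Delta$. This holds, for example, when all constraints are binding.
- **Class III (one constraint).** Assumptions 1–4 hold, $m=1$, $f_t=F_t$, and $g_t(x)=G_t(x)+\zeta_t$ with $|\zeta_t|\le\tau$. Here $\sigma=0$.

In Classes II and III we take $\tau>0$.

**Table 1.** The rate $\mathcal B$, where $\Gamma=\sqrt d\,\Delta$.

| Class | Plain model | Linearized model |
|---|---|---|
| I | $\Gamma+\sigma\sqrt{T\Delta}+\sqrt{\tau T\Gamma}$ | $\Gamma+\sqrt{\sigma T\Gamma}+\sqrt{\tau T\Gamma}$ |
| II | $\Gamma+\sigma\sqrt{T\Delta}+\tau\sqrt T+(\tau T)^{1/3}\Gamma^{2/3}$ | $\Gamma+\sqrt{\sigma T\Gamma}+\tau\sqrt T+(\tau T)^{1/3}\Gamma^{2/3}$ |
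| III | $\Gamma+\tau\sqrt T+(\tau T)^{1/3}\Gamma^{2/3}$ | not determined here |

### 2.2. WSALM Algorithm

Fix an entry $\mathcal B$ of Table 1 and set

$$\Lambda=\frac{32}{\varepsilon_0},\quad \alpha=\Lambda^2+\sigma\sqrt{\frac T\Delta},\quad \beta=\frac1{1+\tau\sqrt T},\quad \rho=\frac{\Gamma}{2\mathcal B}\le\frac12,\quad \eta=\frac{\rho}{16\Lambda}.$$

**The multiplier term.** Let $S_t=\sum_{j<t}g_j(x_j)$, and define

$$\Psi(S)=\max_{\lambda\ge0,\ \|\lambda\|\le\Lambda}\Big\{\langle\lambda,S\rangle-\frac{\|\lambda\|^2}{2\beta}\Big\},\qquad p_t(x)=\Psi(S_t+g_t(x))-\Psi(S_t).$$

This is a capped form of the usual augmented Lagrangian term, with multiplier $\lambda_t=\nabla\Psi(S_t)$. The function $\Psi$ is convex, nonnegative, coordinatewise nondecreasing and $\Lambda$-Lipschitz, and its gradient is $\beta$-Lipschitz. When $\|[S]_+\|\ge\Lambda/\beta$, it equals $\Lambda\|[S]_+\|-\Lambda^2/(2\beta)$.

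**The augmented Lagrangian.** We define a convex function $\mathcal L_t$ on a set $Y\subset\mathbb R^n$.

- In Class I, $Y=X$ and $\mathcal L_t=f_t+p_t+q_t$, where $q_t(x)=\rho\|[g_t(x)]_+\|$.
- In Class II, $Y=X\times\{v\in\mathbb R^m:v\le0,\ \|v\|\le1\}$ and $\mathcal L_t=f_t+p_t+q_t$, where
$$q_t(x,v)=H(g_t(x)-v),\qquad H(r)=\max_{\|w\|\le1}\{\langle w,r\rangle-\tau\|w\|^2\}.$$
- In Class III, $Y=X$. Let $\chi(r)$ be $r/(2\tau)$ clipped to $[-1,1]$, and let $c_t=\min\{g_t(x):x\in X,\ f_t(x)\le f_t(x_t)\}$. Set
$$\mathcal L_t=\big(1-\tfrac12\chi(c_t)\big)f_t+\big(1+\tfrac12\chi(g_t(x_t))\big)p_t.$$

In every case $0\in Y$, the diameter of $Y$ is at most $2$, and $n\le d+m$. The chain rule gives subgradients $\nabla\mathcal L_t$ of norm at most $M:=2\Lambda$.

**The model.** At the current iterate $y_t$, the algorithm uses one of

$$\ell_t=\mathcal L_t, \tag{3}$$

$$\ell_t(y)=\langle\nabla\mathcal L_t(y_t),y-y_t\rangle+2\eta\,|\langle\nabla\mathcal L_t(y_t),y-y_t\rangle|. \tag{4}$$

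In Classes I and II it uses (3) under plain feedback and (4) under linearized feedback. In Class III it uses (4), and plain feedback is needed only to compute $c_t$.

**The primal update.** Put $L=\sqrt{2\log T}$, $s=ML/\eta$ and $K=2\alpha+s(\sqrt n+L)$. With $\theta\sim N(0,s^2I_n)$, let

$$y_t=E_\theta\arg\min_{y\in Y}\Big\{W_t(y)+\frac\alpha2\|y\|^2-\langle\theta,y\rangle\Big\}, \tag{5}$$

$$W_{t+1}(y)=\min_{y'\in Y}\{W_t(y')+\ell_t(y')+K\|y-y'\|\}. \tag{6}$$

> **Algorithm 1 (WSALM).** Start with $W_1=0$ and $S_1=0$. For $t=1,\dots,T$:
> 1. Compute $y_t$ by (5) and submit its $X$-component $x_t$.
> 2. Receive the feedback and form $\ell_t$ by (3) or (4).
> 3. Compute $W_{t+1}$ by (6) and set $S_{t+1}=S_t+g_t(x_t)$.

Each $W_t$ is convex and $K$-Lipschitz. We assume that (5) and (6) are evaluated exactly. They are much more expensive than a proximal step.

## 3. Convergence Analysis

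For $c\in[0,1]$ let $\varphi_c(r)=r-c|r|$. This function is nondecreasing, superadditive and positively homogeneous. For a sequence $u$ indexed by an interval of rounds, $P(u)$ denotes its path length. The first lemma is deterministic.

**Lemma 1.** *Let $\ell_t$ be convex and $2M$-Lipschitz. Suppose that $a_t$ is affine, $\psi_t$ is convex and $M$-Lipschitz, and on $Y$*

$$|\ell_t-a_t|\le4M,\qquad \psi_t\le a_t+\varphi_\eta(\ell_t-a_t).$$

*Then, for every interval $I$ and every sequence $(u_t)_{t\in I}$ in $Y$,*

$$\sum_{t\in I}\big(\psi_t(y_t)-\ell_t(u_t)\big)\le K(5+P(u))+\sum_{t\in I}\frac{\|\nabla a_t\|^2}{2\alpha}.$$

**Proof.** Expectations in this proof are over $\theta$. For convex $W$ let

$$\Phi[W](\theta)=\min_{y\in Y}\Big\{W(y)+\frac\alpha2\|y\|^2-\langle\theta,y\rangle\Big\}.$$

The minimizer is unique, and its negative is the gradient of $\Phi[W]$. Put $b=\ell_t-a_t$, let $z(\theta)$ be the minimizer for $W_t+b$, and let $\delta=\Phi[W_t+b]-\Phi[W_t]$. Then $|\delta|\le4M$ and $\delta\ge b(z)$.

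Gaussian integration by parts gives $y_t-Ez=E\nabla\delta=s^{-2}E[\theta\delta]$. The component of $\theta/s$ along any unit vector is a standard normal variable $N$, and $E[|N|\mathbf 1_{|N|>L}]\le1/T$. Splitting at $|N|=L$ yields

$$M\|y_t-Ez\|\le\eta E|\delta|+4M/T.$$

By strong convexity, $\Phi[W_t+\ell_t]\ge\Phi[W_t+b]+a_t(z)-\|\nabla a_t\|^2/(2\alpha)$. Therefore

$$\begin{aligned}
E\Phi[W_t+\ell_t]-E\Phi[W_t]+\frac{\|\nabla a_t\|^2}{2\alpha}
&\ge E[a_t(z)+\varphi_\eta(\delta)]+\eta E|\delta|\\
&\ge E\psi_t(z)+M\|y_t-Ez\|-4M/T\\
&\ge\psi_t(y_t)-4M/T.
\end{aligned}$$

The last step uses Jensen's inequality and the Lipschitz bound on $\psi_t$.

If $\|\theta\|\le K-2\alpha$, then $\frac\alpha2\|y\|^2-\langle\theta,y\rangle$ is $K$-Lipschitz on $Y$, and so $\Phi[W_{t+1}](\theta)=\Phi[W_t+\ell_t](\theta)$. By Gaussian concentration, this condition fails with probability at most $e^{-L^2/2}=1/T$. In all cases $W_{t+1}\ge W_t+\min\ell_t\ge W_t+\ell_t-4M$. Hence

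$$\psi_t(y_t)\le E\Phi[W_{t+1}]-E\Phi[W_t]+\frac{\|\nabla a_t\|^2}{2\alpha}+\frac{8M}T. \tag{7}$$

Let $I=[t_1,t_2]$. Following $u$ in (6), and using the Lipschitz bound on $W_{t_1}$, we get

$$E\Phi[W_{t_2+1}]\le W_{t_1}(u_{t_1})+\sum_{t\in I}\ell_t(u_t)+KP(u)+2\alpha,$$

$$E\Phi[W_{t_1}]\ge W_{t_1}(u_{t_1})-2K-2s\sqrt n.$$

Sum (7) over $I$ and use $2\alpha+2s\sqrt n\le2K$ and $8M\le K$. ∎

For model (4), Lemma 1 applies with $a_t=0$ and $\psi_t=\langle\nabla\mathcal L_t(y_t),\cdot-y_t\rangle$. Convexity of $\mathcal L_t$ and monotonicity of $\varphi_{2\eta}$ then give

$$\sum_{t\in I}\varphi_{2\eta}\big(\mathcal L_t(y_t)-\mathcal L_t(u_t)\big)\le K(5+P(u)). \tag{8}$$

The next two lemmas show that the augmentation pays for the absolute values in these bounds. Define

$$\tilde f_t(x)=f_t(x)-f_t(x_t^*)-\langle\xi_t,x-x_t^*\rangle,\qquad p_t^0=\Psi(S_t+\zeta_t)-\Psi(S_t),\qquad \tilde p_t=p_t-p_t^0.$$

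We have $g_t(x_t^*)\le\zeta_t$, $E_t\zeta_t=0$ and $\sum_tp_t(x_t)=\Psi(S_{T+1})\ge0$. The properties of $\Psi$ therefore give

$$\tilde p_t(x_t^*)\le0,\qquad 0\le E_tp_t^0\le\frac{\beta\tau^2}2,\qquad E\sum_t\tilde p_t(x_t)\ge-\frac{\beta\tau^2T}2. \tag{9}$$

In Class I, put

$$y_t^*=x_t^*,\qquad \tilde q_t=q_t-\rho\|\zeta_t\|,\qquad e_t=-3\rho\|\zeta_t\|.$$

In Class II, put $R_t(x,v)=G_t(x)-v$ and

$$y_t^*=(x_t^*,G_t(x_t^*)),\qquad \tilde q_t=q_t-H(\zeta_t),\qquad e_t=\frac{\langle\zeta_t,R_t\rangle}{2\tau}-\rho^2\tau.$$

In both classes $P(y^*)\le2\Delta$ and $e_t$ is affine. The function $a_t:=\mathcal L_t-\tilde f_t-\tilde p_t-\tilde q_t$ is also affine, with $a_t(y)-a_t(y_t^*)=\langle\xi_t,x-x_t^*\rangle$.

**Lemma 2.** *In Classes I and II, let $J_t=(1-2\eta)\tilde f_t+(1+2\eta)\tilde p_t+e_t$. Then $\mathcal L_t(y_t^*)\le a_t(y_t^*)$, the function $a_t+J_t$ is convex and $M$-Lipschitz, and on $Y$*

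$$J_t\le\varphi_{2\eta}(\mathcal L_t-a_t),\qquad |\mathcal L_t-a_t|\le4M,\qquad \mathcal L_t\le a_t+J_t+5.$$

**Proof.** We omit the index $t$. The first claim holds because $\tilde f$, $\tilde p$ and $\tilde q$ are all nonpositive at $y^*$. Convexity is clear. The Lipschitz constant of $a+J$ is at most $2\|\xi\|+2+(1+2\eta)\Lambda\le M$.

Let $D(x)=\|[g(x)-\zeta]_+\|$. Assumption 4 and complementary slackness give

$$\tilde f(x)\ge-\langle\lambda^*,g(x)-\zeta\rangle\ge-\Lambda D(x).$$

Since $\Psi$ is nondecreasing and $\Lambda$-Lipschitz, we also have $\tilde p\le\Lambda D$. As $8\eta\Lambda=\rho/2$, it follows that

$$\varphi_{2\eta}(\tilde f)+\varphi_{2\eta}(\tilde p)\ge(1-2\eta)\tilde f+(1+2\eta)\tilde p-\rho D/2.$$

By superadditivity, the first inequality of the lemma follows once we show $\varphi_{2\eta}(\tilde q)\ge\rho D/2+e$.

In Class I, this follows from $\tilde q\ge\rho D-2\rho\|\zeta\|$.

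In Class II, $\tilde q=H(\zeta+R)-H(\zeta)$. The vector $w=\zeta/(2\tau)+\rho R/\|R\|$, with $0/0=0$, has norm at most $1$. Using it in the definition of $H$, together with $H(\zeta)=\|\zeta\|^2/(4\tau)$, gives $\tilde q\ge\rho\|R\|+e$. Moreover $|\tilde q|\le\|R\|$, and $D\le\|R\|$ because $v\le0$. Since $2\eta\le\rho/2$, the required inequality follows.

Finally, $\|\zeta\|$, $\|g(x)-\zeta\|$ and $\|R\|$ are at most $2$. Hence $|\tilde f|\le\Lambda$, $|\tilde p|\le2\Lambda$, $|\tilde q|\le2$ and $\tilde q-e\le4$. These bounds give $|\mathcal L-a|\le4M$ and

$$\mathcal L-a-J=2\eta(\tilde f-\tilde p)+\tilde q-e\le5.\qquad∎$$

In Class III, the conditional mean of the observable number $c_t$ has the opposite sign to the instantaneous regret. This replaces the assumption on the slacks.

**Lemma 3.** *In Class III, let $A_t=F_t(x_t)-F_t(x_t^*)$ and*

$$U_t=-\tfrac12\chi(c_t)A_t-3\eta|A_t|,\qquad V_t=\tfrac12\chi(g_t(x_t))\tilde p_t(x_t)-3\eta|\tilde p_t(x_t)|.$$

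*Then $E_tU_t\ge-\rho^2\tau$ and $E_tV_t\ge-\rho^2\tau-3\beta\tau^2$.*

**Proof.** For $|r|\le\tau$ no clipping occurs, so $E_t\chi(r+\zeta_t)=r/(2\tau)$. By monotonicity, every $r$ satisfies

$$\operatorname{sign}(r)\,E_t\chi(r+\zeta_t)\ge\tfrac12\min\{|r|/\tau,1\}. \tag{10}$$

Write $c_t=\bar c+\zeta_t$, where $\bar c=\min\{G_t(x):x\in X,\ F_t(x)\le F_t(x_t)\}$.

If $A_t>0$, the point $(1-A_t)x_t^*+A_tx^s$ is admissible in this minimum, since $A_t\le1$ and $F_t(x^s)-F_t(x_t^*)\le1$. Thus $\bar c\le-\varepsilon_0A_t$. If $A_t<0$, every admissible $x$ has $\lambda_t^*G_t(x)\ge|A_t|$, so $\bar c\ge\varepsilon_0|A_t|$. By (10),

$$E_tU_t\ge|A_t|\Big(\tfrac14\min\{\varepsilon_0|A_t|/\tau,1\}-3\eta\Big)\ge-\frac{36\eta^2\tau}{\varepsilon_0}\ge-\rho^2\tau.$$

The middle step holds because the bracket is negative only when $|A_t|<12\eta\tau/\varepsilon_0$.

Next let $r=G_t(x_t)$. Then $\tilde p_t(x_t)=r\mu(\zeta_t)$, where

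$$\mu(\zeta)=\int_0^1\Psi'(S_t+\zeta+ur)\,du\in[0,\Lambda].$$

If $|r|\ge3\tau$, then $\chi(g_t(x_t))=\operatorname{sign}(r)$ and $V_t\ge0$. Otherwise, since $|\mu(\zeta_t)-\mu(0)|\le\beta\tau$, replacing $\mu(\zeta_t)$ by $\mu(0)$ changes $V_t$ by at most $3\beta\tau^2$. After this replacement, (10) bounds the expectation below by

$$\mu(0)|r|\Big(\tfrac14\min\{|r|/\tau,1\}-3\eta\Big)\ge-36\Lambda\eta^2\tau\ge-\rho^2\tau.\qquad∎$$

**Theorem 1.** *For every class and model with an entry $\mathcal B$ in Table 1, WSALM satisfies*

$$\mathrm{Regret}(T)\le C\,\mathcal B\log T.$$

**Proof.** Consider Classes I and II first. For model (3), apply Lemma 1 with $\psi_t=a_t+J_t$ and $u=y^*$, as Lemma 2 permits. For model (4), use (8), Lemma 2, superadditivity, and

$$\mathcal L_t(y_t)-\mathcal L_t(y_t^*)\ge(\mathcal L_t-a_t)(y_t)+\langle\xi_t,x_t-x_t^*\rangle.$$

In both cases we obtain

$$\sum_t\big(J_t(y_t)+\langle\xi_t,x_t-x_t^*\rangle\big)\le7K\Delta+\sum_t\nu_t,$$

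where $\nu_t=\|\xi_t\|^2/(2\alpha)$ for (3) and $\nu_t=2\eta\|\xi_t\|$ for (4). Taking expectations and using (9) gives

$$(1-2\eta)\,\mathrm{Regret}(T)\le7K\Delta+T(\nu+\kappa+\beta\tau^2).$$

Here $\nu=\sigma^2/(2\alpha)$ for (3) and $\nu=2\eta\sigma$ for (4), while $\kappa=3\rho\tau$ in Class I and $\kappa=\rho^2\tau$ in Class II.

In Class III both weights in $\mathcal L_t$ lie in $[\frac12,\frac32]$, and $\tilde p_t(x_t^*)\le0$. Hence

$$\varphi_{2\eta}\big(\mathcal L_t(x_t)-\mathcal L_t(x_t^*)\big)\ge A_t+\tilde p_t(x_t)+U_t+V_t.$$

By (8), (9) and Lemma 3, $\mathrm{Regret}(T)\le6K\Delta+2\rho^2\tau T+4\beta\tau^2T$.

It remains to substitute the parameters. Every entry $\mathcal B$ is at least each of $\Gamma$, $\sigma\sqrt{T\Delta}$ and $\tau\sqrt T$. Thus

$$K\Delta\le C\mathcal B\log T,\qquad \beta\tau^2T\le\mathcal B,\qquad \sigma^2T/\alpha\le\mathcal B. \tag{11}$$

Recall that $\eta\le\rho\le\Gamma/\mathcal B$. In the linearized column $\mathcal B^2\ge\sigma T\Gamma$, so $\eta\sigma T\le\mathcal B$. In Class I, $\mathcal B^2\ge\tau T\Gamma$, so $\rho\tau T\le\mathcal B$. In Classes II and III, $\mathcal B^3\ge\tau T\Gamma^2$, so $\rho^2\tau T\le\mathcal B$. ∎

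For the violation we use a negative-drift argument in the spirit of [2].

**Lemma 4.** *There are adapted variables $Z_t$ with $|Z_t|\le C$ such that $\sum_{t\in I}p_t(x_t)\le5K+\sum_{t\in I}Z_t$ for every interval $I$, and $E_tZ_t\le-1$ whenever $\|[S_t]_+\|\ge\Lambda/\beta$.*

**Proof.** Let $y^s=x^s$, or $y^s=(x^s,0)$ in Class II. For every interval $I$,

$$\sum_{t\in I}\big(\mathcal L_t(y_t)-\mathcal L_t(y^s)\big)\le5K+6|I|. \tag{12}$$

For model (3), this follows from Lemmas 1 and 2 and $\|\xi_t\|^2\le\alpha$. For model (4), it follows from (8) and $4\eta M\le1$. So the variables

$$Z_t=p_t(x_t)-\mathcal L_t(y_t)+\mathcal L_t(y^s)+6$$

are bounded and satisfy the interval inequality.

Suppose that $\|[S_t]_+\|\ge\Lambda/\beta$. Then $\lambda_t\ge0$ and $\|\lambda_t\|=\Lambda$, so

$$E_tp_t(x^s)\le\langle\lambda_t,G_t(x^s)\rangle+\beta/2\le-31.$$

In Classes I and II we have $q_t\ge0$ and $q_t(y^s)\le1$. Hence $Z_t\le p_t(x^s)+8$, which suffices. In Class III we have $\tilde p_t(x^s)\le0$, and therefore

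$$Z_t\le p_t^0-V_t+\tfrac12\tilde p_t(x^s)+\tfrac{15}2.$$

By (9) and Lemma 3, $E_tZ_t\le\frac12+4-\frac{31}2+\frac{15}2\le-1$. ∎

**Theorem 2.** *Under the conditions of Theorem 1, for every $i$,*

$$\mathrm{Violation}_i(T)\le C\Big(\tau\sqrt T+\frac{\mathcal B\log T}{\Delta}\Big).$$

*In particular, the violation is at most $C\mathcal B\log T$.*

**Proof.** Let $t_0\le T+1$ be the last index with $\|[S_{t_0}]_+\|<\Lambda/\beta$. If $t_0\ge T$, then $\|[S_{T+1}]_+\|\le\Lambda/\beta+1$.

Otherwise, apply Lemma 4 to $I=[t_0+1,T]$. Let $\Sigma_j$ be the sum of $Z_t-E_tZ_t$ over the last $j$ rounds. Then

$$\Lambda\big(\|[S_{T+1}]_+\|-\|[S_{t_0+1}]_+\|\big)=\sum_{t\in I}p_t(x_t)\le5K+\sum_{j=1}^T[\Sigma_j-j]_+.$$

Here $\|[S_{t_0+1}]_+\|\le\Lambda/\beta+1$. The Azuma–Hoeffding inequality gives $E[\Sigma_j-j]_+\le Cje^{-j/C}$, which is summable. Hence

$$\mathrm{Violation}_i(T)=ES_{T+1,i}\le\Lambda/\beta+K+C,$$

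and (11) completes the proof. ∎

**Remark 1.** When $\mathcal B>\sqrt{T\Delta}$, run projected subgradient descent on $\mathcal L_t=f_t+p_t$ instead, with step $1/K$ and $K=M^2\sqrt{T/\Delta}$. The standard estimate [1] is

$$\sum_{t\in I}\big(\mathcal L_t(x_t)-\mathcal L_t(u_t)\big)\le K(1+P(u))+\frac{M^2|I|}{2K}.$$

Together with (9), it gives regret at most $C\sqrt{T\Delta}$. It also implies (12), so the proofs of Lemma 4 and Theorem 2 give violation at most $C\sqrt T$. Thus $C\min\{\mathcal B,\sqrt{T\Delta}\}\log T$ is always attainable for both criteria.

## 4. Lower Bounds

We now show that these rates cannot be improved beyond the logarithm. In this section $c>0$ denotes absolute constants, and auxiliary symbols are independent of Sections 2.2 and 3.

**Theorem 3.** *Let $d\ge2$ and $\varepsilon_0\le1/(16\sqrt m)$, and fix an entry $\mathcal B$ of Table 1. In the linearized column, assume also that $d\ge16\log(8T)$. There is a set $X$ on which every randomized algorithm with the given feedback has*

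$$\max\{\mathrm{Regret}(T),\ \max_i\mathrm{Violation}_i(T)\}\ge c\min\{\mathcal B,\sqrt{T\Delta}\}$$

*against some environment of the given class.*

**Theorem 4.** *Let $d\ge2$, $m\ge2$ and $\varepsilon_0\le1/(16\sqrt m)$. There is an instance of Class I with exactly observed linear objectives, affine constraints, and $g_t=G_t+\zeta_t$ with $\|\zeta_t\|\le\tau$, on which every algorithm has*

$$\mathrm{Regret}(T)\ge c\min\{\sqrt{\tau T\Gamma},\sqrt{T\Delta}\},$$

*whatever its violation.*

### 4.1. A Common Construction

It suffices to treat the terms of $\mathcal B$ one at a time. Unused coordinates are fixed at $0$, and unused constraints are the constant $-\varepsilon_0$. Put

$$k=\min\{\lfloor d/2\rfloor,\lfloor T/\Delta\rfloor\},\qquad h_0=\frac{\sqrt k\,\Delta}{8T}\ \le\ h_1=\frac1{8\sqrt k}.$$

For $h\in[h_0,h_1]$, let $N=\lfloor h/h_0\rfloor$ and $\gamma=\frac18\sqrt{h_0/h}$. Divide time into blocks of length $kN$, the last possibly shorter. On each block, let $u_t$ equal a fresh uniformly random vertex of $[-h,h]^k$. The path length of $u$ is at most $2h\sqrt k\,T/(kN)\le\Delta/2$.

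The rounds cycle through the $k$ coordinates. In round $t$, let $w$ denote the current coordinate of a point, $w_t$ its value in the learner's decision, and $v_th$ its value in $u_t$. A *coin* is a $\{\pm1\}$-valued random variable.

**Lemma 5.** *Suppose that the learner's information about $u$ consists of at most two conditionally independent coins in each round $t$, each of mean $\gamma'v_t$, where $0\le\gamma'\le\gamma$. Then $\Pr(v_tw_t\le0)\ge3/8$ for every $t$. Consequently,*

$$\gamma\sum_tE(h-v_tw_t)\ge cT\sqrt{hh_0}. \tag{13}$$

**Proof.** At most $2N$ coins depend on the sign $v_t$. Each contributes at most $3\gamma^2$ to the relative entropy between its two values. By Pinsker's inequality, the total variation distance is at most $\sqrt{3N\gamma^2}\le1/4$. So every guess of $v_t$ fails with probability at least $3/8$. Inequality (13) follows from $|w_t|\le h$ and $\gamma h=\sqrt{hh_0}/8$. ∎

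### 4.2. Proofs of Theorems 3 and 4

**The term $\Gamma$.** Take $h=h_0$, $X=[-h,h]^k$ and $f_t=F_t=-v_tw$. This noiseless instance belongs to every class. Since $N=1$, the sign $v_t$ is independent of the learner's past observations. The regret is therefore $Th_0\ge c\min\{\Gamma,\sqrt{T\Delta}\}$.

If $k<\lfloor d/2\rfloor$, then $Th_0\ge c\sqrt{T\Delta}$, which proves both theorems. So assume that $k=\lfloor d/2\rfloor$, and hence $Th_0\ge c\Gamma$. Given a target scale $\bar h$, we use $h=\min\{\bar h,h_1\}$, for which

$$T\sqrt{hh_0}\ge c\min\Big\{\sqrt{\bar hT\Gamma},\ \sqrt{T\Delta}\Big\}. \tag{14}$$

If $\bar h<h_0$, the noiseless instance already gives this bound. We may therefore assume $h\ge h_0$.

**The term $\sigma\sqrt{T\Delta}$ in Classes I and II.** Take $h=h_1$, $X=[-h,h]^k$ and $f_t=-\sigma s_tw$, where the sample $s_t$ is a coin of mean $\gamma v_t$. Then $u_t$ is optimal and Assumption 4 holds. By (13), the regret is at least $c\sigma T\sqrt{h_0h_1}=c\sigma\sqrt{T\Delta}/8$.

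The next three instances use $X=[-h,h]^k\times[0,\frac12]$, with last coordinate $z$. In each, $x_t^*=(u_t,0)$, and $(0,\frac12)$ is a Slater point.

**The term $\sqrt{\tau T\Gamma}$ in Class I.** With the same sample coin, let

$$f_t=z,\qquad g_{t,1}=\tfrac14(\gamma h-s_tw-z).$$

Then $G_{t,1}=\frac14(\gamma(h-v_tw)-z)$. So $x_t^*$ is optimal, with $\lambda_t^*=0$, $\xi_t=0$ and $\|\zeta_t\|\le h$. Moreover, $\mathrm{Regret}+4\,\mathrm{Violation}_1$ equals the left side of (13). Apply (14) with $\bar h=\tau$.

**The term $(\tau T)^{1/3}\Gamma^{2/3}$ in Classes II and III.** Now the environment draws $s_t$ before fixing $P_t$, so that $s_t$ is part of problem (1). Let

$$f_t=F_t=\tfrac14(2z-s_tw),\qquad g_{t,i}=\tfrac14(s_tw-z-b_{t,i}). \tag{15}$$

Suppose that $\min_iE_tb_{t,i}=s_tv_th$. Then $x_t^*$ is optimal, with multiplier $1$ on a binding constraint and $\xi_t=0$. The regret in round $t$ is at least $\frac14s_t(v_th-w_t)$. Hence the expected total regret is at least one quarter of the left side of (13).

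Use a single constraint with $b_{t,1}=s_ts_t'h/\gamma$, where the sample $s_t'$ is a second coin of mean $\gamma v_t$. This has the required mean, and the optimal slack is always zero. For $\bar h=(\tau^2h_0/16)^{1/3}$ we have $h/\gamma\le2\tau$, so $\|\zeta_t\|\le\tau$ and Assumption 1 holds. Now (13) and (14) give the claim.

**Proof of Theorem 4.** Use (15) with two constraints. Let $b_t$ be uniform on $\{(-h,3h),(3h,-h)\}$, independently of $u$, of the coins and of the past. The timing of this draw depends on $s_tv_t$.

- If $s_tv_t=-1$, the environment draws $b_t$ before fixing $P_t$. Then $E_tb_t=b_t$, whose smaller entry is $-h$.
- If $s_tv_t=1$, then $b_t$ is the sample. In this case $E_tb_t=(h,h)$.

In both cases $\min_iE_tb_{t,i}=s_tv_th$ and $\|\zeta_t\|\le h$. The observed $b_t$ carries no information about $u$, so Lemma 5 applies. Use (14) with $\bar h=\tau$. This proves Theorem 4. The ambiguity between a random constraint and a noisy observation is also exploited in [11].

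**The term $\tau\sqrt T$ in Classes II and III.** This instance needs no drift. Let $X=[0,1]$, $\gamma=1/(8\sqrt T)$ and $\delta=\gamma\tau$. Let the samples $s_t$ be coins of mean $\gamma v$, for one fixed sign $v$, and set

$$F_t(x)=f_t(x)=\tfrac14\max\{x,\ 3x-2\delta\},\qquad g_{t,1}(x)=\tfrac14\Big(\frac{\tau(\gamma+s_t)}2-x\Big).$$

The point $1$ is a Slater point. For $v=-1$ the optimum is $0$, and $F_t(x)-F_t(0)\ge|x|/4$. For $v=1$ the optimum is $\delta$, and

$$F_t(x)-F_t(\delta)+2G_{t,1}(x)=|x-\delta|/4.$$

As in Lemma 5, the two laws of the observations are within total variation distance $1/4$. Since $|x|+|x-\delta|\ge\delta$,

$$\mathrm{Regret}_{v=-1}+\mathrm{Regret}_{v=1}+2\,\mathrm{Violation}_{1,\,v=1}\ge\tfrac3{16}\delta T.$$

One of the three quantities is therefore at least $c\tau\sqrt T$.

**The term $\sqrt{\sigma T\Gamma}$ for the linearized model.** Return to the construction of Section 4.1, with $\bar h=\sigma/4$ and only constant constraints. Put $k'=d-k\ge8\log(8T)$ and

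$$X=[-h,h]^k\times\{z\in\mathbb R^{k'}:\|z\|\le\tfrac14\}.$$

At the start, draw $z^*$ uniformly from $\{\pm1/(4\sqrt{k'})\}^{k'}$ and $\vartheta$ uniformly from $[\frac12,1]$. Let $x_t^*=(\vartheta u_t,z^*)$ and $w_t^*=\vartheta v_th$. The sample $s_t$ is a coin of mean $\gamma\vartheta v_t$, and we put

$$\phi_t(w)=\frac14\Big(\frac{\gamma w^2}{2h}-s_tw\Big).$$

Let $z_t$ be the second component of $x_t$. If $\|z_t-z^*\|<\frac18$, set $f_t=0$ and $\xi_t=0$. Otherwise set

$$\xi_t=\Big(0,\ \frac{(\gamma\vartheta v_t-s_t)(w_t-w_t^*)}{4}\cdot\frac{z_t-z^*}{\|z_t-z^*\|^2}\Big),$$

$$f_t(x)=\max\{\phi_t(w),\ \phi_t(w_t^*)+\langle\xi_t,x-x_t^*\rangle\}.$$

The two pieces agree at $x_t^*$, so $x_t^*$ minimizes $f_t-\langle\xi_t,\cdot\rangle$. Also $E_t\xi_t=0$, $\|\xi_t\|\le8h\le1$ and $E_t\|\xi_t\|^2\le16h^2\le\sigma^2$. Hence $x_t^*$ minimizes $F_t$, and the instance lies in Classes I and II.

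At $x_t$, the first piece exceeds the second by

$$\frac{\gamma}{8h}(w_t-w_t^*)^2=F_t(x_t)-F_t(x_t^*). \tag{16}$$

Thus, when $w_t\ne w_t^*$, the function $f_t$ is differentiable at $x_t$ and its linearization is that of $\phi_t$.

Couple this game with an ideal game in which the learner always receives the linearization of $\phi_t$. In the ideal game, once the learner's random seed is fixed, $w_t$ takes finitely many values. Since $\vartheta$ has a density, $w_t\ne w_t^*$ almost surely. Moreover, $z_t$ is independent of $z^*$ in that game, so Hoeffding's inequality gives

$$\Pr\big(\|z_t-z^*\|<\tfrac18\big)\le\Pr\big(\langle z_t,z^*\rangle>\tfrac1{32}\big)\le e^{-k'/8}\le\frac1{8T}.$$

With probability at least $7/8$, this event never occurs and the two games coincide.

Apply Lemma 5 to the ideal game, conditionally on $\vartheta$. In each round of the real game, with probability at least $1/4$, both (16) and $v_tw_t\le0$ hold. The instantaneous regret is then at least $\gamma h/32$, and it is never negative. The total regret is at least $cT\sqrt{hh_0}$, and (14) completes the proof of Theorem 3. ∎

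## 5. Conclusions

Under the conditions of Theorem 3, each entry $\mathcal B$ of Table 1 gives the minimax rate $\min\{\mathcal B,\sqrt{T\Delta}\}$ for the larger of regret and violation, up to a factor $O(\log T)$. Two examples show the size of the effects.

First fix $d\ge2$, take exact objectives and constant noise in the right-hand sides, and let $\Delta=T^{1/4}$. The previous regret bound is $O(T^{5/8})$. With one constraint, WSALM achieves $O(\sqrt T\log T)$. With two constraints and unrestricted slacks, no algorithm improves on the order $T^{5/8}$.

Next take $\Delta=1$, $\tau=0$, $\sigma=T^{-1/2}$ and $d=\lceil16\log(8T)\rceil$. The plain model permits regret and violation $O(\log^{3/2}T)$, while every method that sees only linearizations has worst-case regret $\Omega(T^{1/4})$.

The lower bounds use non-unique optimal solutions to obtain their dependence on $d$. The linearized lower bound uses noise that is small at the optimum but not elsewhere. We have not determined the linearized rate in fixed dimension or in Class III. Other open questions are whether the drift and noise levels need to be known, and whether an update as cheap as a proximal step can attain the same rates.
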